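# Addition at Every Length: A Tight Separation between Contextualized and Static Positional Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

To copy a string or add two numbers, a transformer must attend across a distance that depends on its input. Contextualized equivariant positional encoding (TAPE) was proposed for this kind of addressing, but the expressivity gain proved for it is conditional on $\mathsf{TC}^0\ne\mathsf{NC}^1$. We prove an unconditional separation and determine its size. Consider causal transformers of constant width and precision with *any* static positional encoding, so that attention may depend on the two token indices in an arbitrary way. We show that the optimal depth for copying, and for addition, at all lengths up to $N$ is $\Theta(\log\log N)$. The lower bound holds on random inputs, for any constant advantage over guessing, and even after $\sqrt N$ tokens of chain of thought. In contrast, three TAPE layers with one fixed set of weights solve both tasks at every length, when the weights are shared across $O(\log N)$ rotary frequencies.

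## 1 Introduction

An attention head can find a token by what it contains or by where it is. Copying and addition are the standard tests of the second ability. The $k$-th output depends on the $k$-th symbol of each operand, and the content of that symbol says nothing about where to find it.

If the operand length $n$ is fixed, one head with a bias toward the right distance is enough. The difficulty is that one model must serve many lengths, while encodings such as RoPE (Su et al., 2024), ALiBi (Press et al., 2022) and FIRE (S. Li et al., 2024) are *static*: they are fixed before the input is seen.

Zhu et al. (2025) argue that positions should be computed from the context. Their architecture, TAPE, updates a positional tensor in every layer, and it improves accuracy on addition. Their expressivity theorem does not explain this gain. It concerns a group word problem, its construction replaces softmax by a matrix inverse, and it gives a separation only if $\mathsf{TC}^0\ne\mathsf{NC}^1$. Lower bounds for copying are known for restricted static encodings, such as local and periodic ones (Huang et al., 2025) and eventually constant biases (Guo et al., 2026). This leaves open whether a better static encoding could do everything that contextualization does.

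We answer this question for finite-precision causal transformers. Our contributions are as follows:

- **A lower bound for every static encoding.** At constant width and precision, copying or adding at all lengths up to $N$ needs $\Omega(\log\log N)$ layers. The encoding may have any dimension, differ between layers, and be redesigned for each $N$.
- **A matching construction.** Some static encoding solves both tasks with $O(\log\log N)$ layers of hard attention. The longest length that a static model of fixed width can handle is therefore doubly exponential in its depth.
- **Constant depth with contextualization.** Three TAPE layers, initialized with rotary features, solve both tasks at all lengths with the same weights. Only the number of frequencies grows.

## 2 Preliminaries

Positions start at $0$, and logarithms are to base $2$ unless written $\ln$. The two tasks have the prompts

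$$\text{copying: } [\mathsf{bos}]\;x_1\cdots x_n=\qquad\qquad \text{addition: } [\mathsf{bos}]\;u_1\cdots u_n+v_1\cdots v_{n'}=$$

Operands are nonempty strings of decimal digits, least significant first, with leading zeros allowed. The answer to copying is $x$. The answer to addition is the sum, written with $\max(n,n')$ digits and one more if there is a final carry. Answers end with $[\mathsf{eos}]$. A model *solves a task up to length $N$* if greedy decoding is correct whenever the operands have length at most $N$.

### 2.1 Finite-Precision Attention

Let $\mathbb F_p=\{k2^{-p}:k\in\mathbb Z,\ |k|<2^{2p}\}$. Position $i$ carries token features $\boldsymbol x_i\in\mathbb F_p^C$, where $C$ is the width. Each of the $T$ layers has at most $C$ heads. A head computes logits $\alpha_{i,j}$ for $j\le i$, rounds them to $\mathbb F_p$, and applies one of two rules.

- *Hard attention* returns the value at the leftmost, or at the rightmost, maximizer (A. Yang et al., 2024).
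- *Softmax attention* subtracts the largest logit, exponentiates, normalizes and forms the weighted sum of values. Sums run from left to right and every operation is rounded to the nearest element of $\mathbb F_p$, following Z. Li et al. (2024).

A token-wise map then combines $\boldsymbol x_i$ with the head outputs. Its domain is finite, so we allow it to be any function. The next token is a function of the final features.

### 2.2 Static Positional Encoding

A transformer is **static** if each head has logits and values of the form

$$\alpha_{i,j}=A(\boldsymbol x_i,\boldsymbol x_j,i,j),\qquad \boldsymbol v_{i,j}=V(\boldsymbol x_j,i,j)\in\mathbb F_p^C, \tag{1}$$

for arbitrary functions $A$ and $V$. The embedding and the token-wise maps may also depend on $i$. All these functions may depend on $N$.

Eq. 1 covers absolute embeddings, RoPE with any number of frequencies, and every attention bias $b(i,j)$. Its only restriction is that information about the input travels through the token features.

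## 3 Our Approach

### 3.1 The Obstacle for Static Encodings

No argument about a single input length can give our lower bound, because one layer copies at a known length. We use many lengths at once.

A position $i$ may turn out to be the first token of the answer, the thousandth, or the millionth. The distant prefix cannot know which. Whatever query $i$ asks, the reply of that prefix can be read from a fixed table of $S=T\,2^{O(Cp)}$ bits. Every window of $w$ positions must be ready to output about $w$ initial symbols of $x$. Meeting this demand uses a constant amount of table space for each doubling of $w$, so the tables can serve only $O(S)$ doublings.

The remaining demand must be met by nearby tokens. Every block of $D$ tokens therefore has to store $D\,2^{-O(S)}$ bits about the first $D$ symbols. This redundant storage is needed at about $\log N$ scales, which forces $2^{O(S)}\ge\log N$.

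Our static construction uses the escape that this argument leaves open. Sparse relay tokens store the beginning of the operand at every scale. A separate gadget then shifts data by an input-dependent distance in $O(\log\log N)$ layers.

### 3.2 TAPE with Weights Shared across Frequencies

In TAPE, position $i$ also carries matrices $\boldsymbol e_{i,m}\in\mathbb R^{L\times2}$, one for each block $m\in[M]$. A head computes

$$\alpha_{i,j,m}=(\boldsymbol W_Q\boldsymbol x_i)^\top\phi(\boldsymbol e_{i,m}\boldsymbol e_{j,m}^\top)(\boldsymbol W_K\boldsymbol x_j), \tag{2}$$

where $\phi$ is a fixed matrix-valued function. Token features are mixed with the logits $\frac1M\sum_m\alpha_{i,j,m}$. The matrices of block $m$ are mixed with that block's own logits $\alpha_{i,j,m}$. Attention weights are obtained from logits as in Sec. 2.1. Finally, the rows of the old and mixed matrices are recombined by a linear map $\psi(\boldsymbol x_i)$, which is the same for every block.

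These are the operations of Zhu et al. (2025, Sec. 3.2), with the general $\psi$ of their Appendix B. We make two changes: all blocks share $\boldsymbol W_Q$ and $\boldsymbol W_K$, and we average over blocks instead of summing. The parameters then do not depend on $M$.

Let $\boldsymbol p_m(i)=(\cos\theta_mi,\ \sin\theta_mi)$. We initialize the first two rows of $\boldsymbol e_{i,m}$ to $\boldsymbol p_m(i)$ and $\boldsymbol p_m(i+1)$, and the other rows to zero. Every layer is $O(2)$-equivariant within each block, so the model is invariant to shifting all indices. If the positional updates are turned off, the model is static, however large $M$ is.

## 4 Theoretical Analysis

**Limits of Static Encodings.** The lower bound uses only the copying prompt for $x\in\{0,1\}^n$, or the addition prompt $x+0$. In both cases the answer is $x$. Before answering, the model may greedily generate a chain of thought, closed by a reserved token. Let $K\ge3$ bound the number of tokens between $x_n$ and the answer.

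**Theorem 4.1 (Lower bound).** *There is an absolute constant $c_0$ with the following property. Let $0<\eta\le1/2$ and $N\ge4K$. Suppose that for all $1\le k\le n\le N$, a static transformer predicts the $k$-th answer token, given the correct earlier ones, with probability at least $1/2+\eta$ over uniform $x\in\{0,1\}^n$. Then*

$$T\cdot2^{c_0Cp}\ \ge\ \eta^2\log\log(N/K).$$

So no static transformer of bounded size and precision copies or adds at all lengths. The slow growth of the bound is not an artifact of the proof.

**Theorem 4.2 (Matching construction).** *There are constants $C$ and $p$ such that, for every $N\ge4$, a static transformer with rightmost hard attention and $O(\log\log N)$ layers solves copying and addition up to length $N$.*

**Benefits of Contextualization.** Positional updates remove the dependence of depth on length.

**Theorem 4.3 (One set of weights for all lengths).** *There is a three-layer TAPE model with fixed $C$, $L$, $p$ and fixed weights for which the following holds. Draw $\theta_1,\theta_2,\dots$ independently and uniformly from $[0,2\pi)$. With probability at least $0.96$, simultaneously for all $N$, the model run with the first $M=\lceil1000\ln(5N)\rceil$ frequencies solves copying and addition up to length $N$. This holds for both hard and softmax attention.*

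This model keeps $O(\log N)$ input-dependent bits per position in its positional tensor. Some growing state is unavoidable, since a tensor of bounded size and precision could be absorbed into $\boldsymbol x_i$ and Theorem 4.1 would apply. Thus neither many frequencies nor positional updates suffice alone. Together they do, and sharing weights across blocks keeps the parameter count fixed.

Theorem 4.3 also gives length generalization in the limit. A fixed architecture with weights in $\mathbb F_p$ has finitely many weight settings, and each incorrect setting fails at some $N$. So there is an $N_0$ such that every setting that succeeds for all $N\le N_0$ succeeds for all $N$. For TAPE such a setting exists, and for static encodings it does not. We do not bound $N_0$.

## 5 Conclusion

At constant width and precision, copying and addition take $\Theta(\log\log N)$ layers under the best static positional encoding and three layers under TAPE. The separation needs no complexity assumption, and it holds on the arithmetic task that motivated contextualization.

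The results concern asymptotic expressivity and say nothing about training. The lower bound uses the causal mask and the bounded precision of attention, so it does not cover exact summation. Theorem 4.2 uses hard attention and some biases that depend on absolute indices. We leave open the optimal depth for purely relative biases and the optimal width at constant depth.

## A More Related Work

**Lower Bounds for Copying and Addition.** Huang et al. (2025) use communication complexity to exclude both tasks when positional terms are local and periodic. Guo et al. (2026) treat eventually constant biases. Within that class their bound is much stronger than ours and allows any width. Theorem 4.2 shows that bounds of such strength do not extend to all models of the form in Eq. 1. Jerad et al. (2026) study the languages recognized by fixed-precision RoPE transformers. Chen et al. (2024) exploit the fact that a causal prefix cannot react to later tokens, and Lemma B.1 rests on the same observation.

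**Contextualized Positional Encoding.** Golovneva et al. (2024) and S. Yang et al. (2025) compute relative positions from the intervening tokens. Cho et al. (2024), McLeish et al. (2024) and Wen et al. (2026) align corresponding symbols using position indices derived from the layout of the input. In Theorem 4.3 the network computes the alignment itself from ordinary indices.

**Sources of the Techniques.** The first step of our lower bound adapts the lower bound for harmonic broadcasting (Engebretsen and Sudan, 2006). The second is an entropy decrement argument in the style of Tao (2016). Lemma B.4 takes from Fischer et al. (2002) the idea of indexing shifts by codewords and separating them with linear functionals. It combines this with rotation colorings (Katznelson, 2001) and with a one-sided condition like that of Behnezhad and Ghafari (2024). Theorem 4.3 uses random Fourier features (Rahimi and Recht, 2007) with one side quantized to a square wave, as in Schellekens and Jacques (2022).

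## B Deferred Proofs

**Notations.** Intervals of positions are sets of integers. We write $x_{\le k}=x_1\cdots x_k$, and $Y_W=(Y_j)_{j\in W}$ for a set $W$. Entropy $H$ and mutual information $I$ are in bits. The distance from a real number $t$ to the nearest integer is $\|t\|$.

### B.1 Proof of Theorem 4.1

#### B.1.1 What a Prefix Can Communicate

Draw one uniform $x\in\{0,1\}^N$. *Instance $n$* is the prompt built from $x_{\le n}$.

**Lemma B.1.** *There is an integer $1\le S\le T\,2^{O(Cp)}$, and there are $S$-bit strings $Y_j$ and $Z_i^c$ (for $j\le N$ and $c<i\le N$) determined by $x$, with the following property. Let $c\le n$, $k\le n$ and $K+k\le w\le N-n$. Then the prediction of the $k$-th answer token in instance $n$ is a function of*

$$Y_{(c,n]},\qquad Z^c_{(n,n+w]},\qquad x_{\le k-1}.$$

The strings $Y_j$ and $Z_i^c$ do not depend on $n$, which is what lets us compare instances.

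*Proof.* Fix a head, a position $i$ and its features $\boldsymbol x_i$. The head output can be computed by one left-to-right scan of the keys with $C\,2^{O(p)}$ bits of memory. For hard attention, keep the best logit and its value. For softmax, keep the running maximum, a running normalizer for every possible final maximum, and a running weighted sum for every possible pair of final maximum and final normalizer.

Run the model on $[\mathsf{bos}]\,x$, and let $Y_j$ list the features of position $j$ in all layers. By causality, these features are the same in every instance $n\ge j$. Let $Z_i^c$ list the scan memory of position $i$ after the keys $0,\dots,c$, for every layer, every head and every possible $\boldsymbol x_i\in\mathbb F_p^C$. Both strings have at most $T\,2^{O(Cp)}$ bits.

We reconstruct positions $i=n+1,n+2,\dots$ of instance $n$ in order. The token at $i$ is a fixed prompt token, a token generated at position $i-1$, or a bit of $x_{\le k-1}$. Given the features of $i$ in one layer, look up each scan memory in $Z_i^c$. Resume the scan over the keys in $(c,n]$, using $Y_{(c,n]}$, and then over the reconstructed keys in $(n,i]$. This gives the features of $i$ in the next layer. The required prediction is made at a position less than $n+K+k$. ∎

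#### B.1.2 Main Proof

Set

$$\gamma=2\eta^2,\qquad J=\lceil4(S+1)/\gamma\rceil,\qquad \kappa=\lceil\log K\rceil,\qquad \nu=\lfloor\log N\rfloor-1.$$

By Fano's inequality, a bit that can be predicted from some data with probability at least $1/2+\eta$ has entropy at most $1-\gamma$ given that data.

For $d\le\nu$, partition $(2^\nu,2^{\nu+1}]$ into consecutive intervals of length $2^d$, called *$d$-blocks*.

**Step 1: every block stores information about the beginning of $x$.** We claim that for $\kappa+J\le d\le\nu$, every $d$-block $U=(c,c+2^d]$ satisfies

$$\iota:=I(Y_U;\,x_{\le2^d})\ \ge\ 2^{d-J}. \tag{3}$$

Write $Z_i=Z_i^c$. For $\kappa\le j\le d$ define

$$E_j=2^{-d}\sum_{j\text{-blocks }W\subseteq U}H\big(Z_W\mid Y_U,\ x_{\le2^{j-1}}\big)\ \in[0,S].$$

Let $j>\kappa$ and $w=2^j$, so that $w\ge2K$. Take a $j$-block $W=(n,n+w]\subseteq U$. Lemma B.1 applies to instance $n$ for every $k\le w/2$, because $k\le2^\nu\le c\le n$, $K+k\le w$ and $n+w\le N$. Put $X=x_{(w/4,w/2]}$. The chain rule and Fano's inequality give

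$$H(X\mid Z_W,Y_U,x_{\le w/4})\le(1-\gamma)\,w/4.$$

On the other hand,

$$H(X\mid Y_U,x_{\le w/4})=w/4-I(Y_U;X\mid x_{\le w/4})\ \ge\ w/4-\iota.$$

Hence $I(Z_W;X\mid Y_U,x_{\le w/4})\ge\gamma w/4-\iota$. Equivalently,

$$H(Z_W\mid Y_U,x_{\le w/2})\ \le\ H(Z_W\mid Y_U,x_{\le w/4})-\gamma w/4+\iota.$$

Bound the entropy on the right by the sum of the entropies of the two halves of $W$, and sum over $W$. This yields

$$E_j\le E_{j-1}-\gamma/4+\iota\,2^{-j}.$$

Adding these inequalities for $j=d-J+1,\dots,d$ gives

$$0\le S-J\gamma/4+\iota\,2^{J-d}\le-1+\iota\,2^{J-d},$$

which is Eq. 3.

**Step 2: this storage cannot be repeated at many scales.** Define

$$F_d=2^{-\nu}\sum_{d\text{-blocks }U}H(Y_U)\ \in[0,S].$$

Suppose $d\ge\kappa+J$ and $d+J+1\le\nu$. A $(d+J+1)$-block $U'$ consists of $2^{J+1}$ $d$-blocks $U$. By Eq. 3,

$$H(Y_{U'})\le H(x_{\le2^d})+\sum_U H(Y_U\mid x_{\le2^d})\le 2^d+\sum_UH(Y_U)-2^{J+1}2^{d-J}=\sum_UH(Y_U)-2^d.$$

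Therefore $F_{d+J+1}\le F_d-2^{-(J+1)}$.

Starting from $d=\kappa+J$, this decrease can occur at most $S2^{J+1}$ times. It follows that $\nu-\kappa\le(J+1)(S2^{J+1}+2)$, and this also holds trivially if $\nu<\kappa+J$. Since $J\ge16$ and $S\le J/8$,

$$\log(N/K)\le\nu-\kappa+3\le4^J.$$

Thus $\log\log(N/K)\le2J\le9S/\eta^2$. The bound $S\le T\,2^{O(Cp)}$ completes the proof. ∎

### B.2 Proof of Theorem 4.2

#### B.2.1 Basic Operations

A sequence has at most $\bar N=3N+4$ positions before $[\mathsf{eos}]$. Let $B=2^\mu$ be the least power of two with $B\ge40\log\bar N$, so $\mu=O(\log\log N)$. Each position keeps a constant number of registers over a fixed alphabet, and scratch registers are reused. We need two operations, each taking $O(1)$ layers.

**Selection.** Let $Q(i,j)$ be a fixed relation. Positions hold query colors $q_i$ and key colors $k_j$ from a fixed finite set, and a position may have no key color. With the logit $\mathbf 1[Q(i,j)]+\mathbf 1[q_i=k_j]$, position $i$ reads the rightmost $j\le i$ that satisfies both conditions, provided one exists. As a special case, $i$ can test whether some $j\le i$ carries a given flag.

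**Functions of one marker.** Suppose exactly one position $a$ is marked, and let $f$ be any Boolean function. Then every $i\ge a$ can compute $f(i,a)$. Use the logit $\mathbf 1[j\text{ is marked}]+b(i,j)$, where $b(i,i)=0$ and $b(i,j)=2f(i,j)-2$ for $j<i$. For $i>a$, the head selects the marker exactly when $f(i,a)=1$. For $i=a$, the value $f(i,i)$ depends on the position alone and is available to the token-wise map.

We never evaluate an arbitrary function of two markers.

#### B.2.2 Main Result and Proof

Let $z$ be the position of "$=$".

**Proposition B.2 (Alignment).** *Let a position $a\le z$ be marked, and let every position hold a symbol from a fixed alphabet. In $O(\mu)$ layers, each position $z+k$ with $0\le k\le z-a$ can obtain the symbol of position $a+k$.*

*Proof.* For each $k\le3$, flag position $a+k$ and select it.

Every $k\ge4$ lies in $[\pi P,(\pi+1)P)$ for a unique $\pi\in\{4,5,6,7\}$ and a unique power of two $P$, called its *scale*. We run eight rounds, one for each $\pi$ and each parity of $\log P$. Fix a round. For $k\le z-a$ belonging to this round, call the symbol at $a+k$ *item $k$*. Items of one scale $P$ have distinct indices modulo $P$. Define

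$$V_P=a+[4P,9P),\qquad W_P=z+[3P,8P).$$

Within a round, the intervals $V_P$ are disjoint, and so are the intervals $W_P$.

**Step 1: remove the dependence on $a$.** By Lemma B.3, shift the data in each $V_P$ forward by $(-a)\bmod P$. Item $k$ now sits at a position congruent to $k$ modulo $P$, which we call its *holder*. The holder lies in $V_P$ and is less than $z+P$.

A position $j$ can tell whether it is a holder. Whether it is the destination of an index $k$ of this round is a function of $(j,a)$, and the bit "$a+k\le z$" is sent along with the symbol. Its scale is also a function of $(j,a)$.

**Step 2: move the items past $z$.** The goal is for each $i\in W_P$ to obtain the item of scale $P$ with $k\equiv i\pmod P$, if that item exists.

Call $i$ *near* if $i-a<B^2P$, and *far* otherwise. This compares $\lfloor\log(i-a)\rfloor$, a function of $(i,a)$, with $\log P+2\mu$, a function of $(i,z)$. Both numbers have $O(\mu)$ binary digits, so $i$ compares them digit by digit in $O(\mu)$ layers.

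*Near positions.* We make one selection for each residue $t$ modulo $2\mu$. Flag the holders whose scale $P'$ has $\log P'\equiv t$. Let $Q(i,j)$ hold if, for some power of two $P'$ with $\log P'\equiv t$,

$$P'\le i-j<B^2P'\qquad\text{and}\qquad P'\mid i-j.$$

These distance ranges are disjoint. A near $i\in W_P$ keeps the result for $t\equiv\log P$.

Every holder $j$ of scale $P$ has $2P<i-j<B^2P$, so it satisfies $Q(i,j)$ exactly when $j\equiv i\pmod P$. Flagged holders of larger scale lie at or beyond $a+4B^2P>i$. Flagged holders of smaller scale lie to the left of $V_P$. So the rightmost match is the required holder.

*Far positions.* We use $O(1)$ layers for each $t\in\{0,\dots,\mu-1\}$, treating the scales $P=2^tB^h\le\bar N$ together.

Call $j$ a *relay of scale $P$* if the lowest zero digit of $\lfloor j/2^{t+1}\rfloor$ in base $B$ is digit number $h$, counting from $0$. Each position is a relay of at most one of these scales. The relays of scale $P$ repeat with period $2BP$, and the number in each period is

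$$2^{t+1}(B-1)^h\ge2P(1-h/B)\ge P.$$

Label them periodically by residues modulo $P$, using every residue. Then any $2BP$ consecutive positions contain a relay of scale $P$ with each label. Scales and labels do not depend on the input. We make three selections.

1. Flag the holders whose scale has the form $2^tB^h$. A relay of scale $P$ with label $u$ reads the rightmost flagged position congruent to $u$ modulo $P$. Call the relay *primary* if it lies in $a+[9P,\,9P+2BP)$. A primary relay sees all of $V_P$. It sees no flagged holder of larger scale, since these lie at or beyond $a+4BP$. Flagged holders of smaller scale lie to the left of $V_P$. So it obtains the item of scale $P$ with $k\equiv u$, if that item exists.

2. Each relay copies from the rightmost primary relay with the same scale and label. Now every relay of scale $P$ at or beyond $a+9P$ has the correct item.

3. Flag the positions $j\le z$. Let $Q(i,j)$ hold if $j$ is a relay of some scale $P'$, its label is $i\bmod P'$, and $8P'\le i-j<8P'+2BP'$.

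Consider the third selection for a far $i\in W_P$ with $\log P\equiv t\pmod\mu$. Some relay $j$ of scale $P$ satisfies $Q(i,j)$. Every such relay is flagged, since $i-z<8P$. It also has the correct item, since $j>a+(B^2-2B-8)P\ge a+9P$.

A relay of smaller scale that satisfies $Q$ has $i-j<8P/B+2P<3P\le i-z$, so it is not flagged. One of larger scale has $i-j\ge8BP\ge8P+2BP$, so it lies further left. Hence $i$ reads the required item.

**Step 3: introduce the dependence on $z$.** By Lemma B.3, shift the data in each $W_P$ forward by $z\bmod P$. For item $k$ of scale $P$, the position $z+k-(z\bmod P)$ lies in $W_P$ and is congruent to $k$ modulo $P$. It holds item $k$ after Step 2, and the shift delivers that item to $z+k\in W_P$.

Each round uses $O(\mu)$ layers and $O(1)$ registers. ∎

*Proof of Theorem 4.2.* First tag every token by whether "$+$" and "$=$" have occurred. Apply Proposition B.2 with four anchors $a$: the positions of $[\mathsf{bos}]$ and "$+$", and the positions just after them. For copying, only the anchor $a=1$ is needed.

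For each anchor, the first position from $z$ onward that receives "$=$" is the one with $k=z-a$. That position and all later ones treat their result as blank, using one flag test. For copying, position $z+k$ outputs the digit it received, or $[\mathsf{eos}]$ if the result is blank.

For addition, position $z+k$ now knows $u_k,v_k,u_{k+1},v_{k+1}$. The tags show which of them are absent, and absent digits count as $0$. For $k\ge1$, its own token is the answer digit $y_k$. The carry into column $k$ was $c_k=(y_k-u_k-v_k)\bmod10$, so

$$c_{k+1}=\mathbf 1[u_k+v_k+c_k\ge10],\qquad y_{k+1}=(u_{k+1}+v_{k+1}+c_{k+1})\bmod10. \tag{4}$$

For $k=0$ take $c_1=0$. The position outputs $[\mathsf{eos}]$ if both digits of column $k+1$ are absent and $c_{k+1}=0$, and it outputs $y_{k+1}$ otherwise. ∎

#### B.2.3 Auxiliary Results

Call a set $D$ of nonnegative integers *addressable* if for every $s\in D$ there is a real $\omega_s$ with

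$$\|\omega_s(s-d)\|\ge1/40\qquad\text{for all }d\in D\text{ with }d<s.$$

A positive integer multiple of an addressable set is addressable, by rescaling $\omega_s$. The powers of two are addressable, with $\omega_s=1/(2s)$.

**Lemma B.3 (Variable shifts).** *Let $a$ be marked. Let disjoint intervals $U_1,U_2,\dots\subseteq[a,\infty)$ and offsets $\sigma_1,\sigma_2,\dots\in[0,\bar N]$ be arbitrary functions of $a$. Then $O(\mu)$ layers move a symbol from $i-\sigma_r$ to $i$ whenever both positions lie in $U_r$.*

*Proof.* Write each $\sigma_r$ as a sum as in Lemma B.4, and use one stage per summand. Consider a stage with addressable set $D$, and let $s$ be the summand for $U_r$. If $s=0$, the positions of $U_r$ keep their symbols.

Otherwise let $\chi(j)=\lfloor40\,(\omega_sj\bmod1)\rfloor$. Give $j\in U_r$ the key color $\chi(j)$ and the query color $\chi(j-s)$. These colors, and whether $s=0$, are functions of $(j,a)$. Select with the relation $i-j\in D$.

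Suppose $i$ and $i-s$ lie in $U_r$. Then $i-s$ matches. Any candidate to its right has the form $i-d$ with $d\in D$ and $d<s$, so it lies in $U_r$. Its color is different, because equal colors would give $\|\omega_s(s-d)\|<1/40$. Thus $i$ reads $i-s$.

All summands are nonnegative, so the path from $i-\sigma_r$ to $i$ stays inside $U_r$. ∎

**Lemma B.4.** *There are addressable sets $D_1,\dots,D_{64\mu+4}$ such that every integer $\sigma\in[0,\bar N]$ equals $\sum_\tau s_\tau$ for some $s_\tau\in D_\tau\cup\{0\}$.*

*Proof.* For a binary word $b$ let $\mathrm{val}(b)=\sum_{t\ge0}b_tB^t$. We pad words with zeros when comparing them. Call a word *sparse* if its ones lie in a single residue class modulo $8$.

**Two codes.** List the sparse words $b$ of each length $w$ with $48\le w\le\log\bar N$, in order of nondecreasing length. For each one, choose a word $c\in\{0,1\}^w$ with $c\ge b$ coordinatewise, and put $c'=b+\mathbf 1_w-c\in\{0,1\}^w$. We require $c$ to have Hamming distance at least $w/10$ from every earlier $c$, and likewise for $c'$.

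This is possible. There are at least $2^{7w/8-1}$ candidates and at most $16w\,2^{w/8}$ earlier words. The map $c\mapsto c'$ is injective, so each earlier word excludes at most $2\cdot2^{0.47w}$ candidates. The excluded fraction is at most $64w\,2^{-0.28w}<1$.

Let $D$ and $D'$ be the sets of all values $\mathrm{val}(c)$ and $\mathrm{val}(c')$, respectively.

**Both sets are addressable.** Let $s=\mathrm{val}(c)$, where $c$ has length $w$. For $t<w$ put $\beta_t=(1-2c_t)/(2w)$, and define

$$\omega_s=\sum_{t<w}\lfloor B\,(\beta_t\bmod1)\rfloor\,B^{-t-1}.$$

Then $\|\omega_sB^t-\beta_t\|\le1/B$ for every $t<w$.

Take $d=\mathrm{val}(\tilde c)\in D$ with $d<s$. Since $d<B^w$, the word $\tilde c$ is supported on the first $w$ coordinates. Its distance $\Delta$ from $c$ lies in $[w/10,w]$, whichever word was chosen first. We have

$$\sum_{t<w}(\tilde c_t-c_t)\beta_t=\frac{\Delta}{2w}\in\Big[\frac1{20},\frac12\Big].$$

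Modulo $1$, the number $\omega_s(d-s)$ differs from this sum by at most $w/B\le1/40$. Hence $\|\omega_s(s-d)\|\ge1/40$. The same argument applies to $D'$.

**Decomposing $\sigma$.** Take eight copies each of $2^eD$ and $2^eD'$ for every $0\le e<\mu$, together with $48\mu+4$ copies of the powers of two. If $\sigma<9B^{48}$, its binary expansion suffices.

Otherwise choose $w\ge48$ with $9B^w\le\sigma<9B^{w+1}$, and let $\rho=(\sigma-8(B^w-1))\bmod B^w$. Expand the base-$B$ digits of $\rho$ in binary and split the digit positions modulo $8$. This gives

$$\rho=\sum_{e<\mu}\sum_{r<8}2^e\,\mathrm{val}(b_{e,r})$$

with sparse words $b_{e,r}$ of length $w$. Since $\mathrm{val}(c)+\mathrm{val}(c')=\mathrm{val}(b)+(B^w-1)/(B-1)$, the corresponding codewords satisfy

$$\sum_{e,r}2^e\big(\mathrm{val}(c_{e,r})+\mathrm{val}(c'_{e,r})\big)=\rho+8(B^w-1).$$

What remains of $\sigma$ is a nonnegative multiple of $B^w$ that is less than $9B^{w+1}$. It is a sum of at most $\mu+4$ powers of two. ∎

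### B.3 Proof of Theorem 4.3

Let $z$ be the position of "$=$". Fix a *marker*, either $[\mathsf{bos}]$ or "$+$", and fix $\epsilon\in\{0,1\}$. Let $a$ be the position of the marker plus $\epsilon$, so $a\le z$. We show that in three layers each position $z+k$, for $k\ge0$, reads the token at $a+k$. The four choices of marker and $\epsilon$ run in parallel, with separate heads and separate copies of rows $3$ and $4$.

**The First Layer.** Take $\phi$ constant. Give the marker logit $2$, give $[\mathsf{bos}]$ logit $1$ if it is not the marker, and give all other keys logit $0$. Every position from the marker onward attends to the marker in every block. It receives $\boldsymbol p_m(a)$ as row $1+\epsilon$ of the mixed matrix.

The map $\psi$ writes $+\boldsymbol p_m(a)$ into row $3$ at the token "$=$", and $-\boldsymbol p_m(a)$ into row $3$ at the marker. Heads of the same form tag each token by whether "$+$" and "$=$" have occurred. In particular, each position $j$ knows whether $j\ge a$.

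**The Second Layer.** Take $\phi(G)=\mathrm{diag}(1,\operatorname{sgn}G_{11})$, with $\operatorname{sgn}0=1$, and use the query $(1,1)$. The key is $(3,1)$ at "$=$", $(3,0)$ at the marker, $(1,0)$ at $[\mathsf{bos}]$ if it is not the marker, and zero elsewhere.

In block $m$, position $z+k$ gives logit $3+\operatorname{sgn}\cos\theta_mk$ to "$=$" and logit $3$ to the marker. Copying row $3$ of the mixed matrix into row $4$ therefore produces

$$\operatorname{sgn}(\cos\theta_mk)\;\boldsymbol p_m(a).$$

This step transfers the distance $k$, measured from $z$, to the anchor $a$.

**The Third Layer.** Take $\phi(G)=G_{41}$, with query $1$ and key $\mathbf 1[j\ge a]$. At position $z+k$, the token logit is $0$ for $j<a$. For $j=a+\delta$ with $\delta\ge0$, it is

$$\Gamma(k,\delta)=\frac1M\sum_{m=1}^M\operatorname{sgn}(\cos\theta_mk)\cos\theta_m\delta.$$

For $k=0$, its expectation is $\mathbf 1[\delta=0]$. For $k\ge1$, the Fourier series of the square wave gives

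$$\mathbb E\,\Gamma(k,\delta)=\begin{cases}\dfrac{2\,(-1)^{(r-1)/2}}{\pi r}&\text{if }\delta=rk\text{ with }r\text{ odd},\\[4pt]0&\text{otherwise.}\end{cases}$$

In both cases the expectation is at least $2/\pi$ at $\delta=k$ and at most $2/(5\pi)$ elsewhere.

By Hoeffding's inequality, $\Gamma(k,\delta)$ deviates from its mean by more than $0.1$ with probability at most $2e^{-M/200}\le2(5N)^{-5}$. For each $N$ there are at most $(3N+4)^2\le49N^2$ relevant pairs $(k,\delta)$. The probability of any such deviation, for any $N$, is at most

$$\sum_{N\ge1}98N^2(5N)^{-5}<0.04.$$

Outside this event, the key $a+k\le z+k$ beats every other key by at least $8/(5\pi)-0.2>0.3$. Positions before $z$ discard the output of this head.

**Precision and Output.** Take $p=8$ and multiply all queries by $32$. All logits then have magnitude at most $128$. Every head output that we use has a unique maximizer, which leads by more than $9$ after rounding. Hard attention selects it. Softmax gives it weight exactly $1$, because $e^{-9}<2^{-9}$ rounds to $0$.

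Position $z+k$ thus reads the tagged token at $a+k$ for each anchor. For copying it uses $a=1$, and it outputs the digit it read, or $[\mathsf{eos}]$ if it read "$=$". For addition, the tags identify $u_k,v_k,u_{k+1},v_{k+1}$ and show which are absent. The last token-wise map then applies Eq. 4 and the stopping rule that follows it. No weight depends on $N$ or $M$. ∎
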